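\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A two-level overlapping Schwarz method with nearly sharp,
contrast-free degree bounds on the coarse space dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral coarse spaces make two-level Schwarz methods robust to the contrast of
a diffusion coefficient $\rho$. We determine how many coarse basis functions
this takes for a large class of scalar coefficients. The unit square or cube is
divided into subdomains of side $H$, each extended by $\delta$. On each
subdomain, $\log\rho$ is assumed to be, up to a bounded error, a polynomial of
degree $D$ plus a piecewise constant function that jumps across an algebraic
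hypersurface of degree $D$. All amplitudes are arbitrary. Using energy
minimizing cut-offs, we construct a local coarse space with a uniformly bounded
condition number. It has $O(D+H/\delta)$ functions per subdomain in two
dimensions and $O((D+H/\delta)^2\log^4(D+H/\delta))$ in three. Apart from the
logarithm, no coarse space does better in the worst case. The bounds hold for
the continuous problem, and for finite element meshes that resolve $\rho$ or are
sufficiently fine depending on $\rho$. The main step is a weighted Poincar\'e
inequality in the plane on nearly $D^2$ pieces, the number suggested by
B\'ezout's theorem.
\end{abstract}

\noindent{\bf Key words.} overlapping Schwarz method, high contrast, coarse space
dimension, weighted Poincar\'e inequality, real algebraic curves

\noindent{\bf AMS(MOS) subject classifications.} 65F10, 65N30, 65N55, 35P15, 14P10

\section{Introduction}
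We study the size of the coarse problem in two-level overlapping Schwarz methods for
\begin{equation}\label{model}
-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega=(0,1)^r,\qquad
u=0\ \text{ on }\partial\Omega,\qquad r\in\{2,3\}.
\end{equation}
The scalar coefficient $\rho$ is measurable and bounded between two positive
constants. Their ratio, the contrast, may be arbitrarily large. The domain is
divided into cubes $\Omega_1,\dots,\Omega_N$ of side $H\le1/2$, and each cube is
extended by a layer of width $\delta\le H/4$.

Wang, Chung and Kim \cite{WCK} build a coarse space from the constrained energy
minimizing functions of \cite{CEL}. With enough oversampling, their condition
number bound depends on neither the contrast nor the overlap. Each eigenvalue of
a local spectral problem that falls below a tolerance contributes one coarse
function. The influence of the medium is thereby moved into the number of these
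eigenvalues, which is reported in experiments but not estimated. To know the cost
of such a method, one has to know how large a robust coarse space must be.

We answer this question under the following assumption, with an integer $D\ge2$
and $\beta\ge1$.
\begin{itemize}
\item[(A)] On each $\Omega_j$ we have
$\gamma_je^{p_j}\le\rho\le\beta\gamma_je^{p_j}$. Here $p_j$ and $g_j\not\equiv0$ are
real polynomials of degree at most $D$, and $\gamma_j>0$ is constant on each
connected component of $\Omega_j\cap\{g_j\ne0\}$.
\end{itemize}
Nothing is assumed about the sizes of $p_j$ and $\gamma_j$. Channels may be
arbitrarily thin, inclusions may touch, and critical points may be degenerate.
If $\log\rho$ extends to a function on $\mathbb R^r$ that is bounded by $M$ and has
frequencies at most $k$, then Bernstein's inequality and Taylor's formula give (A)
with $\beta=e^2$ and $D\le C(kH+\log(2+M))$. In two dimensions we need only a
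weaker assumption, which (A) implies and which involves no algebraic structure.
\begin{itemize}
\item[(B)] On almost every axis-parallel segment crossing $\Omega_j$ we have
$\varpi\le\rho\le\beta\varpi$, where the function $\varpi$ has at most $2D$ intervals
of monotonicity.
\end{itemize}

We construct a coarse space from problems posed on single overlapping
subdomains. Its basis functions extend over a fixed number of subdomain layers,
and its condition number is bounded for every $\rho$. Our main result,
Theorem~\ref{thm:main}, bounds the number $l_i$ of basis functions of $\Omega_i$ by
\begin{equation}\label{main}
l_i\le
\begin{cases}
C\,(D+H/\delta) & \text{if $r=2$ and (B) holds},\\[2pt]
C\,(D+H/\delta)^2\log^4(D+H/\delta) & \text{if $r=3$ and (A) holds},
\end{cases}
\end{equation}
where $C$ depends only on $\beta$. This holds for the continuous problem. It also
holds for linear finite elements, provided that either $\rho$ varies by a bounded
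factor on element patches or the mesh size is below a threshold depending on $\rho$.

Theorem~\ref{thm:lower} shows that, for some coefficients satisfying (A), every
coarse space with a bounded condition number needs of order $(D+H/\delta)^{r-1}$
functions per subdomain. Hence \eqref{main} has the optimal order for $r=2$, and
is optimal up to the logarithm for $r=3$. We do not know whether the logarithm
is needed. A change of eigenproblem is needed: with a fixed partition of unity,
the one in \cite{WCK} can select of order $D^r$ functions (Remark~\ref{rem:pou}).

The proof has two parts. The first shows that $l_i$ is controlled by weighted
Poincar\'e inequalities on the $(r-1)$-dimensional cross-sections of the overlap,
however $\rho$ varies from one section to the next. The second supplies these
inequalities on planar sections (Theorem~\ref{thm:plane}). Counting the maxima of
$\rho$ is not enough for this, because small eigenvalues are also created by
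narrow necks. The width of a neck involves two points of an algebraic curve, and
a direct use of B\'ezout's theorem then gives too high a power of $D$. We recover
$D^2$, up to logarithms, by continuing the branches of the curve into the complex plane.

Coarse spaces from local eigenproblems are developed in
\cite{GE1,GE2,EGLW,GenEO}. Partitions of unity adapted to the coefficient appear
in \cite{GE2}, and eigenproblems built on energy minimizing extensions in
\cite{HS} and the works cited there. For a fixed configuration of inclusions,
the eigenvalues that vanish as the contrast grows are counted in \cite{GE1,CJW};
the remaining spectral gap depends on the configuration. Weighted Poincar\'e
inequalities for quasi-monotone coefficients are given in \cite{PS}, and local
approximation of harmonic functions for uniformly elliptic coefficients in
\cite{BL,HMP}. Without weights, Gromov \cite{Gromov} estimates the number of small
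eigenvalues of a semialgebraic set by its degree; see also \cite{VV}. We borrow
three ideas. The determinant argument in Lemma~\ref{lem:cutoff} is that of Li and
Wang \cite{LW}. Covers by complex discs and annuli are used in the manner of
Binyamini and Novikov \cite{BN}, and the count in Lemma~\ref{lem:free} is modeled on
hierarchical cuttings \cite{Chazelle}. We know of no earlier contrast-free bound
with the dependence on $D$ in \eqref{main}.

Section~\ref{sec:basis} defines the coarse basis functions.
Sections~\ref{sec:alg} and \ref{sec:cond} give the preconditioner and its
condition number. Section~\ref{sec:poincare} proves the Poincar\'e inequalities,
and Section~\ref{sec:dim} deduces \eqref{main}. Section~\ref{sec:examples}
contains the examples that give the lower bounds.

\section{Energy minimizing cut-offs and coarse basis functions}\label{sec:basis}
Let $d_i(x)$ be the distance from $x$ to $\Omega_i$ in the maximum norm, and put
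$\Omega_i'=\{x\in\Omega: d_i(x)<\delta\}$. The space $V$ is either $H_0^1(\Omega)$ or
its subspace $V_h$ of piecewise linear functions on a shape regular mesh
$\mathcal T_h$, for which all $\Omega_i$ and $\Omega_i'$ are unions of elements. We write
\[
a(u,v)=\int_\Omega\rho\,\nabla u\cdot\nabla v\,dx,\qquad \|v\|_a^2=a(v,v).
\]
We color the subdomains by the parities of their coordinates, with colors
$c(i)\in\{1,\dots,J\}$ and $J=2^r$. Sets $\Omega_i'$ of one color are then disjoint. Let
\[
V^c=\{v\in V:\ v=0\text{ on every $\Omega_j$ with }c(j)<c\},
\]
so that $V^1=V$ and $V^{J+1}=\{0\}$.

Let $W_i$ consist of the functions in $H^1(\Omega_i')$, piecewise linear if
$V=V_h$, that vanish on $\partial\Omega$ and on every $\Omega_j$ with $c(j)<c(i)$.
The \emph{energy minimizing cut-off} of $u\in W_i$ is
\begin{equation}\label{Ei}
E_iu=\operatorname{argmin}\{a(v,v):\ v\in V^{c(i)},\ v=u\text{ on }\Omega_i,\
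v=0\text{ outside }\Omega_i'\}.
\end{equation}
Fix a smooth $\chi$ with $0\le\chi\le1$ that equals one on $\Omega_i$ and zero on
$\Omega\setminus\Omega_i'$. Then $\chi u$, or its nodal interpolant $I^h(\chi u)$, is
admissible in \eqref{Ei}. So $E_i$ is a well defined linear operator. We apply it
to functions in $V^{c(i)}$ by restriction.

On $W_i$ we consider the eigenproblem
\begin{equation}\label{eig}
a_i(\phi,v)=\lambda\,s_i(\phi,v)\quad\forall v\in W_i,\qquad
a_i(u,v)=\int_{\Omega_i'}\rho\,\nabla u\cdot\nabla v\,dx,\quad
s_i(u,v)=a(E_iu,E_iv).
\end{equation}
The form $a_i+s_i$ defines a norm equivalent to that of $H^1(\Omega_i')$. Fix a
tolerance $0<\Lambda\le1/2$. By the spectral theorem, $W_i=W_i^{aux}\oplus Z_i$,
where the sum is orthogonal for both forms and
\begin{equation}\label{split}
a_i(v,v)<\Lambda s_i(v,v)\ \text{ on }W_i^{aux}\setminus\{0\},\qquad
s_i(v,v)\le\Lambda^{-1}a_i(v,v)\ \text{ on }Z_i .
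\end{equation}
We put $l_i=\dim W_i^{aux}$. For $V=H_0^1(\Omega)$ this number is finite by
Lemma~\ref{lem:cutoff} below. Thus $W_i^{aux}$ is spanned by the eigenfunctions
$\phi_1^{(i)},\dots,\phi_{l_i}^{(i)}$ of \eqref{eig} with $\lambda<\Lambda$.

For $v\in V$ let $\Pi_iv\in Z_i$ solve $a_i(\Pi_iv,z)=a_i(v,z)$ for all $z\in Z_i$, and set
\[
\widetilde E_i=E_i\Pi_i,\qquad \widetilde F_c=I-\sum_{c(i)=c}\widetilde E_i .
\]
The coarse basis functions and the coarse space are
\begin{equation}\label{basis}
\psi_j^{(i)}=\widetilde F_J\cdots\widetilde F_{c(i)+1}E_i\phi_j^{(i)},\qquad
V_0=\operatorname{span}\{\psi_j^{(i)}:\ 1\le i\le N,\ 1\le j\le l_i\}.
\end{equation}
Each factor in \eqref{basis} adds at most one layer of overlapping subdomains to
the support. So $\psi_j^{(i)}$ is supported within $2^r-1$ such layers around
$\Omega_i'$, whatever the contrast.

\section{Two-level overlapping Schwarz algorithm}\label{sec:alg}
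For $1\le i\le N$ let $V_i$ consist of the functions in $V$ that vanish outside
$\Omega_i'$. For $0\le i\le N$ let $P_i$ be the $a$-orthogonal projection onto $V_i$.
The preconditioned operator is
\begin{equation}\label{T}
T=P_0+\sum_{i=1}^NP_i .
\end{equation}
For $V=V_h$ with stiffness matrix $A$, its matrix is
$\sum_{i=0}^NR_i^T(R_iAR_i^T)^{-1}R_iA$, where the rows of $R_i$ are a basis of $V_i$.
We write $\kappa(T)$ for the ratio of the two ends of its spectrum.

\section{Analysis of condition numbers}\label{sec:cond}
Projections of one color have orthogonal ranges, so $T\le J+1$. Moreover
$T\ge C_0^{-2}$ if every $u$ is a sum of functions $u_i\in V_i$ with
$\sum_{i=0}^N\|u_i\|_a^2\le C_0^2\|u\|_a^2$; see \cite{TW}. We do not optimize the constant.

\begin{lemma}\label{lem:cond}
For every $\rho$, and for both choices of $V$,
\[
\kappa(T)\le2(J+1)(1+\Lambda^{-1/2})^{2J}.
\]
\end{lemma}
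\begin{proof}
Given $u\in V$, put $u_i=\widetilde E_i\widetilde F_{c(i)-1}\cdots\widetilde F_1u\in V_i$
and $u_0=\widetilde F_J\cdots\widetilde F_1u$. The sum $\sum_{i=0}^Nu_i$ telescopes to $u$.

To see that $u_0\in V_0$, set $w_1=u$ and $w_{c+1}=w_c-\sum_{c(i)=c}E_iw_c$. By
induction $w_c\in V^c$, and hence $w_{J+1}=0$. Since
$\widetilde F_cw_c=w_{c+1}+\sum_{c(i)=c}(E_i-\widetilde E_i)w_c$, we get
\[
u_0=\sum_{c=1}^J\widetilde F_J\cdots\widetilde F_{c+1}
\sum_{c(i)=c}E_i(w_c-\Pi_iw_c).
\]
On $\Omega_i'$ the function $w_c-\Pi_iw_c$ lies in $W_i^{aux}$, so $u_0\in V_0$.

By \eqref{split}, $\|\widetilde E_iv\|_a^2\le\Lambda^{-1}a_i(v,v)$. As the sets
$\Omega_i'$ of one color are disjoint, $\|\widetilde F_cv\|_a^2\le\mu\|v\|_a^2$ with
$\mu=(1+\Lambda^{-1/2})^2$. Therefore
\[
\sum_{i=0}^N\|u_i\|_a^2\le\Big(\mu^J+\Lambda^{-1}\sum_{c=0}^{J-1}\mu^c\Big)\|u\|_a^2
\le2\mu^J\|u\|_a^2 .\qedhere
\]
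\end{proof}

\section{Poincar\'e inequalities on cross-sections}\label{sec:poincare}
In this section all unnamed constants are absolute. We begin with one dimension.
A function on an interval $I$ is \emph{unimodal} if it is nondecreasing to the left
of some $x_0\in\overline I$ and nonincreasing to its right. A minimum of finitely
many monotone functions is unimodal.

\begin{lemma}\label{lem:1d}
If $\varpi\le\rho\le\beta\varpi$ on $I$, where $\varpi>0$ is unimodal, then
\[
\int_I\rho\,|v-v(x_0)|^2\le\beta|I|^2\int_I\rho\,|v'|^2\qquad\forall v\in H^1(I).
\]
\end{lemma}
\begin{proof}
Between $x_0$ and $x$ we have $\varpi\ge\varpi(x)$. The Cauchy--Schwarz inequality gives
$\varpi(x)|v(x)-v(x_0)|^2\le|I|\int_I\varpi|v'|^2$. Integrate over $x$.
\end{proof}

Now let $p(x,y)$ and $g(x,y)\not\equiv0$ be real polynomials of degree at most $D$,
and let $K\ge D$ be an integer. We will divide the unit square into
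$O(K^2\log^3K)$ pieces $\Sigma$ on which $g\ne0$ and
\begin{equation}\label{goal}
\min_{\alpha\in\mathbb R}\int_\Sigma e^p|u-\alpha|^2
\le\frac{C\log D}{K^2}\int_\Sigma e^p|\nabla u|^2
\qquad\forall u\in H^1((0,1)^2).
\end{equation}
We first cut the square into ribbons on which the problem is one-dimensional.
We then bound the number of oscillations of the resulting one-dimensional weights.

Consider the real irreducible factors of those polynomials among
\[
g,\qquad p_y,\qquad p_{yy}+p_y^2,\qquad p_{yy}-p_y^2,\qquad y-j/K\quad(0\le j\le K)
\]
that are not identically zero. Let $Q$ be the product of the distinct factors
that depend on $y$, so that $\deg Q\le8K$. We \emph{mark} the abscissas $j/K$ and the
real zeros of the remaining factors. There are $O(K)$ marked abscissas.

Let $\mathcal X$ be the normalization of the complex projective curve $Q=0$. It is a
compact Riemann surface, possibly disconnected, on which complex conjugation acts.
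The coordinate $x$ defines a branched covering $\pi$ of the sphere of degree at most
$8K$, with ramification index $e_\sigma$ at $\sigma\in\mathcal X$. With
$\frac{d}{dx}=\partial_x-(Q_x/Q_y)\partial_y$, consider the meromorphic functions
\begin{equation}\label{list}
Q_y,\qquad p_y,\qquad p_y^2-K^2,\qquad \frac{dy}{dx},\qquad \frac{dp}{dx},\qquad
\frac{dp_y}{dx}.
\end{equation}
Each is ignored on the components where it vanishes identically; for $Q_y$ there
are none. Let $S\subset\mathcal X$ consist of the zeros and poles of these functions,
the poles of $x$ and $y$, and all points over marked abscissas. Then $S$ contains
every ramification point.

The functions \eqref{list} are quotients of polynomials of degree $O(K)$, so
B\'ezout's theorem gives $|S|\le CK^2$. The genera of the components sum to
$O(K^2)$, so the Riemann--Hurwitz formula gives $\sum(e_\sigma-1)\le CK^2$. Thus
\begin{equation}\label{nu}
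\nu:=\sum_{\sigma\in S,\ \pi(\sigma)\ne\infty}e_\sigma\,[\pi(\sigma)]
\qquad\text{has total mass}\quad n\le CK^2,
\end{equation}
where $[z]$ is the unit point mass at $z\in\mathbb C$.

Call a point of the curve \emph{special} if it is the image of a point of $S$.
Consider the triples $(x,y_1,y_2)$ such that $0<x<1$, the numbers $y_1<y_2$ are
consecutive roots of $Q(x,\cdot)$ in $[0,1]$, and neither $(x,y_1)$ nor $(x,y_2)$ is
special. By the implicit function theorem, each connected component of this set is
given by analytic functions $y_1(x)<y_2(x)$ on an open interval, its \emph{base}.
We call the open region between the two graphs a \emph{ribbon}. The ribbons are
disjoint and cover the square up to a null set. Each lies in a square of side
$1/K$ and avoids $\{g=0\}$. Along each of its two graphs, every function in
\eqref{list} either vanishes identically or has no zero.

\begin{lemma}\label{lem:ribbons}
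There are at most $2n$ ribbons.
\end{lemma}
\begin{proof}
Let $x_0$ be the left end of a base. The monotone functions $y_1,y_2$ have limits
there. The closed vertical segment between these limits contains a special point.
Otherwise all roots of $Q(x_0,\cdot)$ on it would be simple and would persist for
$x$ near $x_0$, and the ribbon would continue past $x_0$. A special point that is a
root of multiplicity $\mu$ is the limit of at most $\mu$ real branches from the
right. It therefore serves at most $\mu+1\le2\mu$ ribbons, and it contributes $\mu$
to the mass of $\nu$.
\end{proof}

On a ribbon, $p$ is monotone in $y$. We take it to be nonincreasing; the other case
is symmetric. Put $w=y_2-y_1$. If $p_y\not\equiv0$, put $q=-1/p_y>0$. Then
$q_y=p_{yy}/p_y^2$ omits the values $\pm1$, so one of the following cases holds on
the whole ribbon. In each we define a level $p_*(x)$ and an effective width $w_*(x)$:
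\[
\begin{array}{llll}
\text{(i)}& p_y\equiv0\text{ or }q_y<-1: & p_*=p(x,y_1), & w_*=w;\\
\text{(ii)}& |q_y|<1: & p_*=p(x,y_1), & w_*=\min(w,q_1);\\
\text{(iii)}& q_y>1: & p_*=p(x,y_2), & w_*=w.
\end{array}
\]
Here $q_1(x)=q(x,y_1(x))$, which is finite and positive in cases (ii) and (iii).
Call the ribbon \emph{steep} if (ii) holds and $q_1<1/K$. By \eqref{list} this does
not depend on $x$. On all other ribbons $w_*=w$. Let
\[
\omega=\max\{1,|y_1'|,|y_2'|\},\qquad\text{with $|q_1'|$ included for steep ribbons.}
\]
Then $\log(e^{p_*}w_*/\omega)$ is the minimum of at most eight functions
\begin{equation}\label{profile}
F=p_*+\log f_1-\log f_2,
\end{equation}
the \emph{profiles} of the ribbon. Here $f_1$ is $w$ or, on a steep ribbon, $q_1$,
and $f_2$ is an entry of $\omega$ that is not identically zero. We say that a function
is \emph{almost monotone} if it differs by at most $9$ from a monotone function.

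\begin{lemma}\label{lem:reduce}
Let $I$ be an open subinterval of the base of a ribbon, on which all profiles are
almost monotone. Then the part $\Sigma$ of the ribbon over $I$ satisfies \eqref{goal}.
\end{lemma}
\begin{proof}
We first show that, for each $x$,
\begin{equation}\label{fiber}
e^{p}\ge\tfrac12e^{p_*}\ \text{ for }y_1<y<y_1+\tfrac12w_*,\qquad
\int_{y_1}^{y_2}e^p\,dy\le C(\log D)\,e^{p_*}w_* .
\end{equation}
This is clear if $p_y\equiv0$. Otherwise let $s=y-y_1$, and let
$\Delta(s)=p(x,y_1)-p(x,y_1+s)$, so that $\Delta'=1/q$. In case (i) we have $q\ge w-s$.
Hence $e^{-\Delta}\ge1-s/w$, and \eqref{fiber} follows.

In the other two cases we use Markov's inequality: on an interval of length $s$,
the derivative of a polynomial of degree $D$ is at most $D^2/s$ times its
oscillation. It gives
\begin{equation}\label{markov}
\Delta(s)\ge s/(D^2q_1).
\end{equation}
In case (ii) we have $|q-q_1|\le s$, and so $1-s/q_1\le e^{-\Delta}\le q_1/(q_1+s)$.
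The lower bound gives the first part of \eqref{fiber}. Using the upper bound for
$s\le D^3q_1$, and \eqref{markov} for larger $s$, we get
\[
\int_0^we^{-\Delta}\,ds\le\min\{w,\ q_1\log(1+D^3)+q_1D^2e^{-D}\},
\]
which gives the second part. In case (iii) the first part is clear. Here
$q\ge q_1+s$, so $(q_1+s)e^{-\Delta}$ is nondecreasing. With \eqref{markov} this yields
$w/q_1\le D^2\log(1+w/q_1)$, and hence $w/q_1\le CD^3$. It also yields
\[
\int_{y_1}^{y_2}e^p\,dy\le e^{p_*}(q_1+w)\log(1+w/q_1)
\le e^{p_*}w\,\big(1+\log(1+w/q_1)\big).
\]
This proves \eqref{fiber}.

By density we may take $u$ smooth on the closed square. Put
\[
v(x)=2\int_0^{1/2}u\big(x,y_1(x)+\theta w_*(x)\big)\,d\theta,\qquad
\mathcal G(x)=\int_{y_1}^{y_2}e^p|\nabla u|^2\,dy .
\]
By Lemma~\ref{lem:1d}, $\int_{y_1}^{y_2} e^p|u-u(x,y_1)|^2dy\le K^{-2}\mathcal G$. The first
part of \eqref{fiber} then gives $e^{p_*}w_*|v-u(x,y_1)|^2\le4K^{-2}\mathcal G$. By the
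second part, for every constant $\alpha$,
\begin{equation}\label{vertical}
\int_{y_1}^{y_2}e^p|u-\alpha|^2\,dy
\le C\log D\,\big(K^{-2}\mathcal G+e^{p_*}w_*|v-\alpha|^2\big).
\end{equation}
Since $|y_1'|+|w_*'|\le3\omega$ almost everywhere, the first part of \eqref{fiber} also gives
\begin{equation}\label{horizontal}
e^{p_*}w_*\,|v'|^2/\omega^2\le C\mathcal G .
\end{equation}
Change variables by $d\xi=\omega\,dx$. The functions $x,y_1,y_2$, and $q_1$ on a steep
ribbon, are monotone with ranges of length at most $1/K$. So $\xi$ ranges over an
interval of length at most $4/K$, on which $v$ is Lipschitz. By hypothesis, the weight
$e^{p_*}w_*/\omega$ satisfies the assumption of Lemma~\ref{lem:1d} with $\beta=e^{18}$.
That lemma and \eqref{horizontal} give a constant $\alpha$ with
\[
\int_Ie^{p_*}w_*|v-\alpha|^2\,dx
\le\frac C{K^2}\int_I\frac{e^{p_*}w_*|v'|^2}{\omega^2}\,dx
\le\frac C{K^2}\int_I\mathcal G\,dx .
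\]
Integrating \eqref{vertical} over $I$ completes the proof.
\end{proof}

It remains to count the oscillations of the profiles. The difficulty lies in $w$,
which is not a function on $\mathcal X$. We look for large complex neighborhoods of
the base on which the two branches can be continued without meeting.

A \emph{cell} $U\subset\mathbb C$ has a real center $x_0$ and is of one of two kinds. It is
either a disc $|z-x_0|<2R$, with \emph{core} $(x_0-R,x_0+R)$, or an annulus
$R_1/2<|z-x_0|<2R_2$ with $0\le R_1<R_2$, whose core is $x_0+(R_1,R_2)$ or $x_0-(R_1,R_2)$.

\begin{lemma}\label{lem:cutting}
For $0<b\le n$, the interval $(0,1)$ can be cut into at most $Cn/b$ open intervals,
each contained in the core of a cell $U$ with $\nu(U)\le b$.
\end{lemma}
\begin{proof}
Choose $0=x_0<\dots<x_k=1$, with $k\le n/b+1$, so that each open strip
$x_j<\operatorname{Re}z<x_{j+1}$ has mass at most $b$. Any disc inside a strip may be
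used as a cell. Let $\ell_j=x_{j+1}-x_j$. Fourteen such discs take care of the points
of the $j$th gap at distance at least $\ell_j/16$ from both ends. By symmetry it
suffices to treat the intervals $x_j+(s/2,s)$, where $s\le\ell_j/8$ is a power of two.
Each of them is the core of a disc inside the strip. It is also the core of the annulus
\[
U_{j,s}=\{s/4<|z-x_j|<2s\}.
\]

Call $(j,s)$ \emph{crowded} if $s/5<x_j-x_{j'}<3s$ for some $j'$. For fixed $s$, the
intervals $[x_j-3s,x_j]$ with $\ell_j\ge8s$ are disjoint. In a crowded one, the gaps
shorter than $3s$ have total length at least $s/5$. So the number of crowded pairs is
at most
\[
5\sum_s\ \sum_{j':\,\ell_{j'}<3s}\frac{\ell_{j'}}s\le30k .
\]
If $z\in U_{j,s}\cap U_{j',s'}$ with $j'<j$, then
$|z-x_{j'}|<\ell_{j'}/4\le(x_j-x_{j'})/4$, and therefore $(j,s)$ is crowded. Hence each
$z$ lies in at most three uncrowded annuli, and their masses sum to at most $3n$.

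Call a pair \emph{bad} if it is crowded or $\nu(U_{j,s})>b/2$. There are at most
$30k+6n/b$ bad pairs, and for these we use the discs. The other pairs form $O(n/b)$
runs of consecutive scales with a common $j$. Split each run greedily into groups
whose masses sum to at most $b$. Every group except the last in its run has a sum
greater than $b/2$, so there are $O(n/b)$ groups. The union of the annuli in a group
is a cell of the required kind, with $R_1=0$ if the group is infinite.
\end{proof}

Let $I$ be an interval contained in the base of a ribbon and in the core of a cell $U$.
The graphs of $y_1$ and $y_2$ over $I$ each lie in a connected component of
$\pi^{-1}(U)$. We say that $I$ is \emph{free} for $U$ if neither component meets $S$.

\begin{lemma}\label{lem:free}
The bases of the ribbons can be cut into $O(K^2\log K)$ intervals in total, each free
for some cell.
\end{lemma}
\begin{proof}
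We claim that, over a point $x$ in the core of a cell $U$, at most $2\nu(U)$ real points
of $\mathcal X\setminus S$ lie in components of $\pi^{-1}(U)$ that meet $S$.

Let $U$ be a disc. A component has Euler characteristic at most one. By the
Riemann--Hurwitz formula, its degree is at most $1+\sum(e_\sigma-1)$, with the sum
over its points in $S$. If there is such a point, this is at most $\sum e_\sigma$,
and the claim follows.

Let $U$ be an annulus. After a small change of $x$, the concentric circle $\Gamma$
through $x$ avoids $\pi(S)$. Then $\pi^{-1}(\Gamma)$ is a disjoint union of circles.
Each has at most two real points, since conjugation reverses its orientation if it
has one. Let $Y$ be a component of $\pi^{-1}(U\setminus\Gamma)$, adjacent to $k_Y$ of
these circles. It covers an annulus, and it has at least one further end. Its Euler
characteristic therefore satisfies
\[
-\sum_{\sigma\in S\cap Y}(e_\sigma-1)\le2-(k_Y+1).
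\]
So $k_Y\le\sum_{\sigma\in S\cap Y}e_\sigma$ if $Y$ meets $S$, and $k_Y=1$ otherwise. If
neither of the two sets $Y$ next to a circle meets $S$, then together with the circle
they form a whole component of $\pi^{-1}(U)$, which avoids $S$. There are at most
$\nu(U)$ other circles. This proves the claim.

Let $\mathcal P_l$ be the common refinement of the partitions in
Lemma~\ref{lem:cutting} for $b=n,n/2,\dots,n2^{-l}$. It has $O(2^l)$ intervals, and each
comes with a cell of mass at most $n2^{-l}$. First cut every base at the points of
$\mathcal P_0$, which makes $O(K)$ cuts. Then proceed for $l=0,1,\dots$. A piece of
level $l$ is kept if it is free for its cell. Otherwise it is cut at the points of
$\mathcal P_{l+1}$ into pieces of level $l+1$.

Over a given abscissa, a root bounds at most two ribbons. By the claim, each new point
of $\mathcal P_{l+1}$ therefore cuts at most $4n2^{-l}$ bases. So each level makes $O(n)$
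cuts. Once $2^l>n$, all cells have mass zero and all pieces are free. The result
follows from \eqref{nu} and Lemma~\ref{lem:ribbons}.
\end{proof}

\begin{lemma}\label{lem:osc}
An interval that is free for some cell can be cut into $O(\log^2K)$ intervals on which
all profiles are almost monotone.
\end{lemma}
\begin{proof}
It suffices to treat one profile $F$. On a disc we use the coordinate
$\zeta=(z-x_0)/R$, with $|\zeta|<2$. On an annulus we use $\zeta=\log(\pm(z-x_0))$ on the
universal cover. The core is then an interval $(\zeta_1,\zeta_2)$, possibly with
$\zeta_1=-\infty$, and the cover is the strip
$\zeta_1-\log2<\operatorname{Re}\zeta<\zeta_2+\log2$.

By freeness, $y_1$ and $y_2$ extend holomorphically to this disc or strip. On the strip
they have a common period $2\pi ik$, with an integer $k\le(8K)^2$. Along both branches,
the functions \eqref{list} that are not identically zero have no zeros. Since $Q_y\ne0$,
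the branches never meet, so $w$ has no zeros either.

Each of these zero-free functions $f$ is constant or takes every value $O(K^2)$ times on
any disc where $\zeta\mapsto z$ is injective. For \eqref{list} this is B\'ezout's theorem.
The function $w$ is meromorphic on the normalized fiber product of $\mathcal X$ with itself
over the sphere, where it has at most $2(8K)^2$ poles. By Bloch's theorem, the image under
$\log f$ of a disc of radius $1/10$ contains a disc of radius $c|f'/f|$, with $f'/f$
evaluated at the center and $c>0$ absolute. This image contains only $O(K^2)$ points of
any coset of $2\pi i\mathbb Z$. Hence $|f'/f|\le CK^2$.

It follows from \eqref{profile} that
\[
\frac{dF}{d\zeta}=\varsigma e^{\varphi}+\eta,\qquad
\varsigma\in\{-1,0,1\},\qquad |\varphi'|+|\eta|\le B:=CK^2,
\]
on $|\zeta|\le\frac32$, or on $\zeta_1-\frac12\le\operatorname{Re}\zeta\le\zeta_2+\frac12$.
Here $\varsigma e^\varphi=dp_*/d\zeta$, with $\varphi=0$ if $\varsigma=0$. The functions
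$\varphi$ and $\eta$ are holomorphic and are real on the real axis. On the strip,
$\varphi'$ and $\eta$ are periodic.

We claim that the core can be cut into $O(\log K)$ intervals, on each of which there are real
polynomials $\widetilde\varphi,\widetilde\eta$ of degree $L=O(\log K)$ with
\begin{equation}\label{approx}
\varepsilon:=|\varphi-\widetilde\varphi|+|\eta-\widetilde\eta|\le\tfrac12,\qquad
\int\varepsilon\,d\zeta\le1/B .
\end{equation}
For a disc, take Taylor polynomials, whose errors are $O(B(2/3)^L)$. For an annulus, let
$d$ be the distance from $\zeta$ to the nearer end of the core. In the Laurent series of
$\eta$ and $\varphi'$ in the variable $e^{\zeta/k}$, the term of order $j$ is at most
$Be^{-|j|d/k}$ in modulus. For $d\ge k$, a constant $\widetilde\eta$ and an affine
$\widetilde\varphi$ thus give $\varepsilon\le CBke^{-d/k}$. This proves \eqref{approx} on
the interval where $d\ge d_0:=Ck\log K$, with $C$ large. Cut the rest of the core at the
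points where $d+1$ is a power of two, and at its midpoint if there is one. This gives
$O(\log K)$ intervals. For each, the concentric disc of $3/2$ times its radius lies in the
strip where the bounds hold. Taylor polynomials then have errors $O(Bd_0(2/3)^L)$, and the
claim follows.

On one of these intervals let $\widetilde G=\varsigma e^{\widetilde\varphi}+\widetilde\eta$.
The derivative of $e^{-\widetilde\varphi}\widetilde G$ is $e^{-\widetilde\varphi}$ times a
polynomial of degree less than $2L$. By Rolle's theorem, $\widetilde G$ changes sign at most
$2L$ times. Consider a subinterval where, say, $\widetilde G\ge0$. Where
$e^{\widetilde\varphi}>4B$, both $\widetilde G$ and $dF/d\zeta$ have the sign of $\varsigma$.
Elsewhere $|dF/d\zeta-\widetilde G|\le9B\varepsilon$. By \eqref{approx}, the negative part of
$dF/d\zeta$ has integral at most $9$, so $F$ is almost monotone.
\end{proof}

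Lemmas~\ref{lem:reduce}, \ref{lem:free} and \ref{lem:osc} together give the key estimate.

\begin{theorem}\label{thm:plane}
Let $p$ and $g\not\equiv0$ be real polynomials in two variables of degree at most $D$, and
let $K\ge D\ge2$ be integers. Up to a null set, $(0,1)^2$ is a disjoint union of at most
$CK^2\log^3K$ connected open sets on which $g\ne0$ and \eqref{goal} holds. The constants
are absolute.
\end{theorem}

In particular, let $\gamma>0$ be constant on the components of $\{g\ne0\}$ and let
$\rho=\gamma e^p$. By the min-max principle, the Neumann problem
$-\nabla\cdot(\rho\nabla u)=\lambda\rho u$ on the unit square has at most
$C(D^2+\lambda_0)\log^4(D+\lambda_0)$ eigenvalues below $\lambda_0$, for every
$\lambda_0>0$ and every contrast.

\section{Analysis of the coarse space dimension}\label{sec:dim}
Fix $i$. The ring $G=\Omega_i'\setminus\overline{\Omega_i}$ is swept out by the cross-sections
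$\Gamma_t=\{x\in\Omega:d_i(x)=t\}$ with $0<t<\delta$. We write $\Gamma_0$ and $\Gamma_\delta$ for
its inner and outer boundaries in $\Omega$. Call an integer $m$ \emph{admissible} if, for almost
every $t$, the set $\Gamma_t$ is up to a null set a union of at most $m$ disjoint sets $\Sigma$ with
\begin{equation}\label{admissible}
\min_{\alpha\in\mathbb R}\int_\Sigma\rho\,|v-\alpha|^2
\le\Big(\frac\delta{10}\Big)^2\int_\Sigma\rho\,|\nabla_\Gamma v|^2
\end{equation}
for all $v$ that are in $H^1$ on each face of $\Gamma_t$. Here $\nabla_\Gamma$ is the tangential
gradient. The partitions for different $t$ need not be related. Since the contrast is finite,
an admissible $m$ always exists.

\begin{lemma}\label{lem:cutoff}
Let $V=H_0^1(\Omega)$ and let $m$ be admissible. Then $s_i(u,u)\le\frac{25}{24}a_i(u,u)$ on a
subspace of $W_i$ of codimension at most $4m$. In particular, $l_i\le4m$.
\end{lemma}
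\begin{proof}
Let $Y$ consist of the functions in $H^1(G)$ that vanish on $\partial\Omega$ and on every
$\Omega_j$ with $c(j)<c(i)$. Let $Y_0$ consist of those that also vanish on
$\Gamma_0\cup\Gamma_\delta$. Write $a_G$ for the energy form on $G$ and $\|\cdot\|_G$ for its
seminorm. Call $v\in Y$ harmonic if $a_G(v,Y_0)=0$.

Let $\mathcal H$ be the space of harmonic functions that vanish on $\Gamma_0$, and put
$\mathcal E_t(v)=\int_{\{0<d_i<t\}}\rho|\nabla v|^2$. Test the equation for $v\in\mathcal H$ with
$v$ times a piecewise linear function of $d_i$ that falls from one to zero on $[t,t+\epsilon]$, and
let $\epsilon\to0$. For almost every $t$ we get
\[
\mathcal E_t(v)=\int_{\Gamma_t}\rho\,v\,\partial_nv,\qquad
\dot{\mathcal E}_t(v)=\int_{\Gamma_t}\rho\,\big(|\nabla_\Gamma v|^2+|\partial_nv|^2\big),
\]
where the dot denotes $d/dt$. If the weighted means of $v$ over the pieces of $\Gamma_t$ vanish,
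then \eqref{admissible} gives
\begin{equation}\label{growth}
\mathcal E_t(v)\le\frac\delta{20}\,\dot{\mathcal E}_t(v).
\end{equation}

Suppose that $\mathcal E_{\delta/2}\ge\mathcal E_\delta/100$ on a subspace of $\mathcal H$ of
dimension $2m$. In a basis of this subspace, $\mathcal E_t$ is an absolutely continuous matrix
function, positive definite for $t\ge\delta/2$. The eigenvalues of
$\mathcal E_t^{-1}\dot{\mathcal E}_t$ are nonnegative. By \eqref{growth}, at least $m$ of them are
at least $20/\delta$, for almost every $t$. Hence
\[
2m\log100\ \ge\ \log\frac{\det\mathcal E_\delta}{\det\mathcal E_{\delta/2}}
=\int_{\delta/2}^\delta\operatorname{tr}\big(\mathcal E_t^{-1}\dot{\mathcal E}_t\big)\,dt\ \ge\ 10m,
\]
which is false. By the spectral theorem, there is therefore a subspace of $\mathcal H$ of
codimension at most $2m$ whose members have at most $1/100$ of their energy in the inner half of
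$G$. The same argument applies to harmonic functions that vanish on $\Gamma_\delta$, with the outer
half of $G$.

For $u\in W_i$, let $v_1$ and $v_2$ be the harmonic functions that differ from $\chi u$ and
$(1-\chi)u$, respectively, by elements of $Y_0$. Then $v_1=E_iu$ on $G$, and
$\|v_1+v_2\|_G\le\|u\|_G$. Under at most $4m$ linear conditions on $u$, both $v_1$ and $v_2$ lie in
the subspaces just found. Splitting $G$ into its two halves then gives
$|a_G(v_1,v_2)|\le\frac15\|v_1\|_G\|v_2\|_G$. Thus
$\frac{24}{25}\|v_1\|_G^2\le\|v_1+v_2\|_G^2\le\|u\|_G^2$. Adding the energy in $\Omega_i$ proves the
inequality. The bound on $l_i$ follows from \eqref{split}.
\end{proof}

We say that the mesh \emph{resolves} $\rho$, with constant $C_1$, if
\begin{equation}\label{resolve}
\sup_{\omega_\tau}\rho\le C_1\inf_{\omega_\tau}\rho\qquad\forall\tau\in\mathcal T_h,
\end{equation}
where $\omega_\tau$ is the union of the elements that touch $\tau$. For continuous $\rho$ this follows
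from the elementwise assumption made in \cite{WCK}. It excludes large jumps, which are covered by
part (b) below.

\begin{lemma}\label{lem:fe}
Let $V=V_h$ and let $m$ be admissible. Then $l_i\le4m$ in each of the following cases.
\begin{itemize}
\item[(a)] Condition \eqref{resolve} holds and $\Lambda\le\Lambda_0$, where $\Lambda_0>0$ depends only on
$C_1$ and the shape regularity.
\item[(b)] $h\le h_0$, where $h_0>0$ depends on $\rho$, $H$, $\delta$ and the shape regularity.
\end{itemize}
\end{lemma}
\begin{proof}
Write $E_i,s_i$ for the continuous objects and $s_i^h$ for the discrete form. The values in
\eqref{Ei} are prescribed on a closed set that is a union of elements and faces. Let $\Pi^h$ be the
Scott--Zhang operator \cite{SZ}, where each node in this set uses a face in this set. It maps
functions admissible in the continuous problem \eqref{Ei}, with piecewise linear data, to functions
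admissible in the discrete problem. It satisfies $|\Pi^hv|_{H^1(\tau)}\le C|v|_{H^1(\omega_\tau)}$, and
$\Pi^hv\to v$ in $H^1$ as $h\to0$.

(a) By \eqref{resolve}, $s_i^h(u,u)\le\|\Pi^hE_iu\|_a^2\le C_2s_i(u,u)$ for piecewise linear $u$, with
$C_2\ge1$. Take $\Lambda_0=1/(2C_2)$ and apply Lemma~\ref{lem:cutoff}.

(b) Suppose that $l_i>4m$ along a sequence of meshes with $h\to0$. Choose $4m+1$ functions in the
discrete space $W_i^{aux}$ that are orthonormal for $a_i+s_i^h$. They are bounded in $H^1(\Omega_i')$,
so we may assume that they converge weakly. Some combination $u_h$ with a fixed unit vector of
coefficients has a weak limit $u$ in the subspace of Lemma~\ref{lem:cutoff}. By \eqref{split},
$a_i(u_h,u_h)<\frac13$ and $s_i^h(u_h,u_h)>\frac23$.

The function $v_h=I^h(\chi u_h)+\Pi^h(E_iu-\chi u)$ is admissible for $u_h$. Since $u_h$ is linear on
each element, $I^h(\chi u_h)-\chi u_h\to0$ in $H^1$. Hence $v_h=E_iu+\chi(u_h-u)+o(1)$ in $H^1$. As
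$u_h-u$ tends to zero weakly in $H^1$ and strongly in $L^2$,
\[
s_i^h(u_h,u_h)\le s_i(u,u)+a_i(u_h-u,u_h-u)+o(1)\le\tfrac{25}{24}\,a_i(u_h,u_h)+o(1).
\]
This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $V=H_0^1(\Omega)$, or let $V=V_h$ in either case of Lemma~\ref{lem:fe}. The coarse space
\eqref{basis} gives a condition number bounded in terms of $r$ and $\Lambda$ alone. For every $i$,
\begin{align*}
l_i&\le C\,(D+H/\delta)&&\text{if $r=2$ and {\rm(B)} holds},\\
l_i&\le C\,(D+H/\delta)^2\log^4(D+H/\delta)&&\text{if $r=3$ and {\rm(A)} holds},
\end{align*}
where $C$ depends only on $\beta$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:cond}, \ref{lem:cutoff} and \ref{lem:fe}, it suffices to find an admissible $m$ of
the stated size.

For $r=2$, the set $\Gamma_t$ consists of at most $12$ segments, each in one subdomain. Cut each at the
ends of its intervals of monotonicity, and then into intervals of length at most
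$\delta/(10\sqrt\beta)$. Lemma~\ref{lem:1d} gives \eqref{admissible} with
$m\le12(2D+10\sqrt\beta H/\delta)$.

For $r=3$, the set $\Gamma_t$ consists of at most $54$ rectangles, each in one subdomain $\Omega_j$. For
all but finitely many $t$, the polynomial $g_j$ does not vanish identically on the rectangle. Scale the
rectangle to the unit square along the axes, and apply Theorem~\ref{thm:plane} to the restrictions of
$p_j$ and $g_j$. On each piece $\gamma_j$ is constant. So the Poincar\'e inequality with weight $\rho$
holds there with the constant $C\beta H^2K^{-2}\log D$. This gives \eqref{admissible} for
$K=D+\lceil C(\beta\log D)^{1/2}H/\delta\rceil$, with $m\le CK^2\log^3K$.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}
Two examples show that both terms in $D+H/\delta$ are needed. The coarse space in \eqref{T} is now
an arbitrary subspace of $V$, which need not have a local basis.

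\begin{theorem}\label{thm:lower}
Let $\kappa_0\ge1$, $D\ge2$, $H$ and $\delta$ be given. There is a continuous coefficient satisfying
{\rm(A)} with $\beta=1$, for which $\kappa(T)\le\kappa_0$ implies
\[
\dim V_0\ge\frac N2\,\max\Big\{\Big\lfloor\frac D2\Big\rfloor,
\Big\lfloor\frac{cH}{\kappa_0\delta}\Big\rfloor\Big\}^{r-1}
\]
with an absolute $c>0$. This holds for $V=H_0^1(\Omega)$, and for $V=V_h$ on all sufficiently fine meshes.
\end{theorem}
\begin{proof}
Let $T_1=\sum_{i\ge1}P_i$. Then $a(T_1^{-1}u,u)$ is the minimum of $\sum_{i\ge1}\|u_i\|_a^2$ over all
decompositions $u=\sum_{i\ge1}u_i$ with $u_i\in V_i$; see \cite{TW}. Suppose that
\begin{equation}\label{slow}
a(T_1^{-1}u,u)>\kappa_0\|u\|_a^2\qquad\text{for all $u\ne0$ in a subspace $Z$.}
\end{equation}
The spectral subspace of $T_1$ for $[0,1/\kappa_0)$ then has dimension at least $\dim Z$. If
$\dim V_0<\dim Z$, it contains a nonzero $u$ with $P_0u=0$. Since $\|T\|\ge1$, this forces
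$\kappa(T)>\kappa_0$. We construct $Z$ from smooth functions, for $V=H_0^1(\Omega)$. Their interpolants
inherit \eqref{slow} on fine meshes, because the discrete minimum is at least the continuous one.

There are at least $N/2$ interior faces orthogonal to the first axis. Consider the central part of such
a face, of side $H/3$, and a subset $\Sigma$ of it. Let $\Sigma^\delta$ be the cylinder over $\Sigma$ that
extends by $\delta$ to both sides. It meets only two overlapping subdomains, and each of the two
functions $u_i$ vanishes at one of its ends. Therefore
\begin{equation}\label{trace}
\Big(\inf_{\Sigma^\delta}\rho\Big)\int_\Sigma u^2
\le2\delta\sum_{i\ge1}\int_{\Sigma^\delta}\rho\,|\nabla u_i|^2 .
\end{equation}

\emph{Example 1.} Let $\rho=1$. Center $\lfloor H/(3\ell)\rfloor^{r-1}$ disjoint cubes of side $\ell$ on
each central part, and let $Z$ be spanned by scaled copies of one bump function in these cubes. By
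\eqref{trace} and scaling, $a(T_1^{-1}u,u)\ge c(\ell/\delta)\|u\|_a^2$ on $Z$. So \eqref{slow} holds for
$\ell=C\kappa_0\delta$.

\emph{Example 2.} Let $k=\lfloor D/2\rfloor$. Choose distinct $\xi_1,\dots,\xi_k\in(\frac13,\frac23)$,
placed symmetrically about $\frac12$. With $t_j$ the fractional part of $x_j/H$, put
\[
\rho=e^{-M\Phi},\qquad \Phi=\epsilon\,t_1(1-t_1)+\sum_{j=2}^r\prod_{l=1}^k(t_j-\xi_l)^2 .
\]
This coefficient is continuous and satisfies (A). Each central part contains $k^{r-1}$ zeros $z$ of
$\Phi$. Let $Z$ be spanned by the functions $\eta_1(x_1-z_1)\eta_2(x'-z')$, where $x'=(x_2,\dots,x_r)$.
Here $\eta_1$ is supported in $(-H/2,H/2)$ and equals one on $[-H/3,H/3]$. The function $\eta_2$ equals
one near the origin, and its support is so small that the products have disjoint supports.

For small $\epsilon$ we have $\Phi\ge2\epsilon/9$ on the supports of their gradients. For a small ball
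$\Sigma$ about $z$ in the face, we have $\Phi\le\epsilon/5$ on $\Sigma^\delta$, because $\delta\le H/4$. By
\eqref{trace}, $a(T_1^{-1}u,u)\ge c'e^{M\epsilon/45}\|u\|_a^2$ on $Z$, with $c'>0$ independent of $M$. So
\eqref{slow} holds for large $M$.
\end{proof}

\begin{remark}\label{rem:pou}
The eigenproblem of \cite{WCK} has the Rayleigh quotient
\[
\int_{\Omega_i}\rho\,|\nabla v|^2\Big/\int_{\Omega_i}\rho\sum_l|\nabla\theta_l|^2v^2 ,
\]
where $\{\theta_l\}$ is a partition of unity. Let it be piecewise smooth and fixed independently of
$\rho$ and $h$. Take $\rho=e^{-M\Phi}$ with $\Phi=\sum_{j=1}^r\prod_{l=1}^k(x_j-\xi_{j,l})^2$ and
$k=\lfloor D/2\rfloor$. Place the $k^r$ zeros of $\Phi$ in a ball in $\Omega_i$ on which
$\sum_l|\nabla\theta_l|^2$ is bounded below. Disjoint bumps that equal one near these zeros have Rayleigh
quotients tending to zero as $M\to\infty$. So for any fixed tolerance, large $M$ and a fine mesh, at least
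$\lfloor D/2\rfloor^r$ functions are selected in $\Omega_i$. For the same coefficient and fixed $H/\delta$,
Theorem~\ref{thm:main} shows that \eqref{eig} selects $O(D)$ functions if $r=2$ and $O(D^2\log^4D)$ if $r=3$.
\end{remark}

\end{document}
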